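# High Dimension Helps: Sharp Minimax Rates for Learning Radial Interaction Kernels from One Noisy Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a radial interaction kernel can be learned from one noisy trajectory of $N$ particles in high dimension $d$. In fixed dimension, the large-population problem is an ill-posed deconvolution. We show that high dimension removes this obstruction down to a sharp scale. Consider $\beta$-Hölder kernels and initial laws concentrated on a thin shell, a class that includes all suitably scaled isotropic log-concave laws. With exact and sufficiently frequent observations, the minimax squared error on the distances visited is of order
$$\big(d\,\min\{N,\,d^{\beta-1/2}\}\big)^{-2\beta/(2\beta+1)},\qquad 2\le N\le e^d .$$
We also find the sharp dependence on observation noise and, up to a critical width, on the width of the shell. No logarithmic factor is lost. The rate above is attained by mesh-free weak-form regression with one spatial test function and sampled particle pairs. The method has linear cost and needs neither particle labels nor a coercivity assumption. The lower bound uses kernels that exert no mean-field force on a diffusing population. It also shows that on a thick shell, exponentially many particles can give no better rate than two particles on a thin shell.

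**Keywords:** Interacting particle systems, interaction-kernel learning, weak-form regression, minimax rates, high dimension, thin shells.

## 1 Introduction

Models of flocking, opinion formation, and cell motion describe a population through a kernel that specifies how one individual acts on another. Often the population is recorded only once, the positions are noisy, and each individual has many coordinates. We ask how well the kernel can be recovered in this situation, and how the answer depends on the number of particles $N$ and the state dimension $d$.

One line of work uses many independent experiments with a fixed population. For a radial kernel of smoothness $\beta$, $M$ experiments give squared error $M^{-2\beta/(2\beta+1)}$ under a coercivity condition. This is known up to logarithms for trajectories (Lu et al., 2019, 2022) and exactly in a static regression model (Wang et al., 2023); see Zucker et al. (2025) for attention-style models. The general coercivity bound is of order $1/N$. Wang et al. leave the case of growing $N$ open and note that its limit is an ill-posed deconvolution.

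A second line uses one large population in fixed dimension. The mean-field drift can then be estimated at $d$-dimensional nonparametric rates (Della Maestra and Hoffmann, 2022; Yao et al., 2022). Passing from the drift to the kernel requires undoing a convolution with the population law (Lang and Lu, 2023), and the resulting rates can be logarithmic (Belomestny et al., 2023). Polynomial rates are known under conditions on the Fourier transform of that law (Amorino et al., 2025; Nickl et al., 2025), or in a weaker norm defined through the convolution (Belomestny et al., 2024).

Our starting point is the mesh-free regression of arXiv:2611.18455, cited below as [MF], which builds on Messenger and Bortz (2022). It uses particle averages and sampled pairs so that it can run in high dimension, and it is tested on a radial kernel in dimension ten. Its analysis fixes $d$ and a finite dictionary containing the true kernel. It also assumes an identifiable mean-field design, and its error bound does not vanish at fixed observation noise. This leaves open whether the statistical problem remains solvable as $d$ grows. For radial kernels and thin-shell populations, we show that it becomes easier. Our contributions are:

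- We prove that pair distances which start in a thin shell stay in one, and that over short times they move almost rigidly. The local weak-form design is then nearly triangular, which proves identifiability. The argument uses no mean-field limit and covers every $N\ge2$.
- We construct a nonparametric weak-form estimator whose constants do not depend on $N$ or $d$. Its error separates process noise, observation noise, time step, and shell width. It remains consistent when the measurement errors are as large as the population itself.
- We prove matching lower bounds for all estimators, including those that know the labels and the initial law. On the thinnest shells, the effective sample size is $Nd$ up to $N\asymp d^{\beta-1/2}$ and then saturates. On thick shells, the gain from $N$ can disappear altogether.

We know of no earlier minimax result for this problem in which growing dimension removes the ill-posedness. The concentration of pair distances and the resulting expansions of radial kernels are familiar for static data (Hall et al., 2005; El Karoui, 2010). Our leading-order picture, drift estimation for a scalar small-noise diffusion, is classical (Kutoyants, 1994). Weak forms are applied to unlabeled data by Wei and Lu (2026). Other borrowed tools are credited where they are used.

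**Notation.** We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\mathcal P_k$ for the polynomials of degree at most $k$. We fix $\beta>1$, positive numbers $L,\sigma,T,\bar u$, and an interval $J=[v_-,v_+]\subset(0,\bar u]$ of length $|J|>0$. We set $m=\lceil\beta\rceil-1$. Constants $c,C>0$ depend only on these quantities, and $C_q$ may also depend on $q$.

## 2 Methodology

We test the dynamics with one quadratic function and fit the resulting identity by a polynomial on short time blocks. A final linear correction removes the bias caused by observation noise.

### 2.1 Particle Model and Inverse Problem

The particles $X_1,\dots,X_N\in\mathbb R^d$ solve, on $[0,T]$,
$$
dX_i=b_i(X)\,dt+\frac{\sigma}{\sqrt d}\,dW_i,\qquad b_i(X)=\frac1N\sum_{j\ne i}K(X_i-X_j),\qquad K(z)=z\,\phi(|z|^2). \tag{1}
$$
The initial positions are i.i.d. with an unknown law $\rho_0$. The $W_i$ are independent standard Brownian motions, independent of the initial positions. The unknown profile $\phi$ will be bounded and Lipschitz, so (1) has a unique strong solution.

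At the times $t_n=n\Delta t$, $0\le n\le N_t=T/\Delta t$, we observe
$$
Y_i^n=X_i(t_n)+\frac{\tau}{\sqrt d}\,\xi_{i,n},\qquad 0\le\tau\le1. \tag{2}
$$
The $\xi_{i,n}$ are independent standard Gaussian vectors, independent of the particle system. As in [MF], $\sigma$ is known. The factors $d^{-1/2}$ make $\sigma^2$ and $\tau^2$ total variances. Interaction, diffusion, and measurement error can thus each displace a particle by a distance of order one. We seek $\phi$ on the interval $J$ of squared distances.

### 2.2 Weak-Form Regression

**Finite-particle weak identity.** Put
$$
Z_{ij}=X_i-X_j,\qquad U_{ij}=|Z_{ij}|^2,\qquad \pi_t(g)=\frac1{N(N-1)}\sum_{i\ne j}g(U_{ij}(t)).
$$
Our only spatial test is the squared distance to the centroid $\bar X$. It gives the mean of the $U_{ij}$, namely $\bar U=\frac2{N-1}\sum_i|X_i-\bar X|^2$. Itô's formula yields the classical virial identity (Appendix B.1):
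$$
d\bar U=\pi_t(f)\,dt+dM,\qquad f(v):=2v\phi(v)+2\sigma^2,\qquad d\langle M\rangle=\frac{8\sigma^2\bar U}{(N-1)d}\,dt. \tag{3}
$$
The data therefore measure $f$ averaged over the squared pair distances. We will show that these form a narrow bump following the solution of
$$
\dot u=f(u),\qquad u(0)=u_0, \tag{4}
$$
where $u_0$ is their typical initial value.

**Sampling particle pairs.** Let $V_{ij}^n=|Y_i^n-Y_j^n|^2$, and let $\bar V_n=\frac2{N-1}\sum_i|Y_i^n-\bar Y^n|^2$ be their mean. Following [MF], we draw $P$ ordered pairs of distinct indices at each time. The draws are uniform and independent of each other and of the data. We write $\hat\pi_n(g)$ for the average of $g(V_{ij}^n)$ over the pairs drawn at $t_n$.

**Local dictionary and temporal tests.** Choose an integer $\ell\ge m+1$ and put $h=\ell\Delta t$. The blocks are the intervals $[s,s+h]\subset[0,T]$ with $s\in\{0,h,2h,\dots\}$. On a block, let $x=(t-s)/h$. Let $\Pi_k$ send a sequence indexed by the $\ell+1$ observation times of the block to its least-squares polynomial of degree at most $k$ in time.

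We test (3) with $\psi_l=x^{l+1}(1-x)$ and use these polynomials for quadrature. Thus $\hat g_s\in\mathcal P_m$ solves
$$
-\int_s^{s+h}\dot\psi_l\;\Pi_{m+1}\bar V\,dt=\int_s^{s+h}\psi_l\;\Pi_m\hat\pi(\hat g_s)\,dt,\qquad l=0,\dots,m.
$$
Since $x(1-x)>0$ inside the block, this square linear system is equivalent to
$$
\frac{d}{dt}\Pi_{m+1}\bar V=\Pi_m\hat\pi(\hat g_s). \tag{5}
$$
We set $\hat g_s=0$ if the system is singular.

**Correcting for observation noise.** On $\mathcal P_m$, define the nilpotent operator $\mathcal Gg=2g'+(4v/d)g''$. The Laplacian of $g(|z|^2)$ equals $d\cdot(\mathcal Gg)(|z|^2)$, so Gaussian averaging gives
$$
\mathbb E[g(V_{ij}^n)\mid X]=(e^{\tau^2\mathcal G}g)(U_{ij}(t_n)). \tag{6}
$$
We therefore set $\hat f_s=e^{\tau^2\mathcal G}\hat g_s$. Corrections of this kind are standard in measurement-error models (Stefanski, 1989).

**Defining the estimator.** For $v\in J$, let $s(v)$ be the first block start minimizing $|\bar V_{s/\Delta t}-2\tau^2-v|$. Define
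$$
\hat\phi(v)=\frac{\hat f_{s(v)}(v)-2\sigma^2}{2v},\quad\text{clipped to }[-L,L]. \tag{7}
$$
This estimator does not use particle labels.

If $\tau$ is unknown, labels in the first $m+2$ frames suffice. Let $R_n$ be the average over $i\ne j$ of $|(Y_i^n-Y_j^n)-(Y_i^0-Y_j^0)|^2$. As in particle tracking (Michalet, 2010), we extrapolate to zero lag:
$$
\hat\tau^2=\frac14\sum_{n=1}^{m+1}(-1)^{n+1}\binom{m+1}{n}R_n. \tag{8}
$$

**Computational cost.** The quantities $\bar V_n$ and $R_n$ are multiples of empirical variances and cost $O(Nd)$ each. Each block requires one linear system of size $m+1$. Fitting all blocks therefore costs $O(N_t(N+P)d)$.

## 3 Main Recovery Results

For a shell width $w\in[d^{-1/2},1]$, let $\mathcal M(w)$ be the class of triples $(\phi,\rho_0,u_0)$ satisfying three conditions.

- **(H1) Smoothness.** $\phi\in C^m([0,\infty))$, $\|\phi^{(k)}\|_\infty\le L$ for $0\le k\le m$, and $|\phi^{(m)}(v)-\phi^{(m)}(v')|\le L|v-v'|^{\beta-m}$.
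- **(H2) Initial shell.** $u_0\in[0,\bar u]$ and $\|U_{12}(0)-u_0\|_q\le q^2w$ for all $q\ge2$.
- **(H3) Coverage.** The solution of (4) satisfies $J\subset u([0,T])$.

Condition (H2) holds with $w\asymp d^{-1/2}$ for the standard isotropic laws (Section 4). Condition (H3) says that the distances at which we estimate the kernel actually occur. The kernel may be attractive, repulsive, or of mixed sign.

Define the resolution
$$
h_\star=\max\Big\{w,\ \Big(\frac1{Nd}\Big)^{\frac1{2\beta+1}},\ \Big(\frac{\tau^2\Delta t}{Nd}\Big)^{\frac1{2\beta+3}}\Big\}.
$$

**Theorem 1 (Recovery with sampled particle pairs).** *Let $N\ge2$, $d\ge1$, and $d^{-1/2}\le w\le1$. Suppose that*
$$
h_\star\le h\le T,\qquad P\ge w^2\Delta t\,h^{-(2\beta+1)}. \tag{9}
$$
*Then, for every model in $\mathcal M(w)$, the estimator (7) satisfies*
$$
\sup_{v\in J}\mathbb E|\hat\phi(v)-\phi(v)|^2\le Ch^{2\beta}.
$$
*The same bound holds if $\tau^2$ is replaced by $\hat\tau^2$ in the definitions of $\hat f_s$ and $s(v)$.*

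Take $\ell=\max\{m+1,\lceil h_\star/\Delta t\rceil\}$, or the zero estimator if this gives $h>T$. The risk is then at most
$$
C\Big[\Big(\frac1{Nd}\Big)^{\frac{2\beta}{2\beta+1}}+\Big(\frac{\tau^2\Delta t}{Nd}\Big)^{\frac{2\beta}{2\beta+3}}+w^{2\beta}+(\Delta t)^{2\beta}\Big]. \tag{10}
$$
Upper bounds on $w$ and $\tau$ are enough to meet (9), and $P=\lceil dw^2N\Delta t\rceil$ is always sufficient. For $w\asymp d^{-1/2}$, this amounts to $O(N+N_t)$ pairs over the whole experiment. The total cost is then proportional to that of reading the data.

For the converse, define
$$
\mathcal R=\inf_{\tilde\phi}\ \sup_{\mathcal M(w)}\ \mathbb E\|\tilde\phi-\phi\|_{L^2(J)}^2,
$$
where the infimum runs over all estimators, possibly randomized, based on the labeled observations (2).

**Theorem 2 (Minimax lower bound).** *Assume $|J|<2\sigma^2T$. There are constants $c>0$, $C_0\ge1$, and $d_0$ such that, for $d\ge d_0$, $2\le N\le e^d$, $C_0d^{-1/2}\le w\le1$, and all $\tau$ and $\Delta t$,*
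$$
\mathcal R\ge c\,\max\Big\{\min\big(w,\,d^{-\frac1{2\beta+1}}\big),\ \Big(\frac1{Nd}\Big)^{\frac1{2\beta+1}},\ \Big(\frac{\tau^2\Delta t}{Nd}\Big)^{\frac1{2\beta+3}}\Big\}^{2\beta}.
$$
*This remains true if $\rho_0$ is known. The first two terms remain lower bounds if the trajectories are observed exactly and continuously.*

The assumption on $|J|$ ensures that a freely diffusing population can cross $J$. The two theorems combine as follows.

**Corollary 3 (Sharp rate).** *Under the assumptions of Theorem 2, if $w\le d^{-1/(2\beta+1)}$ and $\Delta t\le h_\star$, then $\mathcal R\asymp h_\star^{2\beta}$. In particular, for $w\asymp d^{-1/2}$,*
$$
\boxed{\ \mathcal R\asymp\big(d\,\min\{N,\,d^{\beta-1/2}\}\big)^{-\frac{2\beta}{2\beta+1}}+\Big(\frac{\tau^2\Delta t}{Nd}\Big)^{\frac{2\beta}{2\beta+3}}.\ }
$$

For $N\le d^{\beta-1/2}$, the first term is the rate of direct one-dimensional regression with $Nd$ observations. Beyond that population size it stays at $d^{-\beta}$. The condition on the time step holds whenever $\Delta t\le d^{-1/2}$, however large $N$ is. If $\Delta t\le1/d$, observation noise of order one does not affect the rate.

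The factors $d$ and $N$ have different origins. The factor $d$ is the signal-to-noise ratio already present in one pair. The factor $N$ comes from the geometry of the shell. Indeed, for $w\ge d^{-1/(2\beta+1)}$, Theorem 2 gives $\mathcal R\ge c\,d^{-2\beta/(2\beta+1)}$ for every $N\le e^d$. Theorem 1 attains that rate with two exactly observed particles on a thin shell. Some restriction on the initial law is therefore necessary for a large population to improve the rate.

The theorem of [MF] allows non-radial kernels, general initial laws, and biased errors, so it is not a special case of ours.

## 4 Examples and Consequences

**Admissible initial laws.** Condition (H2) holds with $w\asymp d^{-1/2}$ for a release from one point. By Bernstein's inequality, it also holds for i.i.d. sub-Gaussian coordinates scaled by $d^{-1/2}$.

It holds as well for every log-concave law with covariance $u_0I/(2d)$. Klartag and Lehec (2025, Corollary 1.3) prove that an isotropic log-concave vector $\Xi\in\mathbb R^d$ satisfies
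$$\mathbb P\big(\big||\Xi|^2-d\big|\ge t\sqrt d\big)\le Ce^{-c\sqrt t}$$
with universal constants. Apply this to $\Xi=\sqrt{d/u_0}\,Z_{12}(0)$ and integrate the tail. Their result is used only for this example.

**Gaussian initial data.** Up to a logarithmic factor, saturation already occurs for a single Gaussian law.

**Proposition 4.** *Fix $u_0>0$ with $J\subset(u_0,u_0+2\sigma^2T)$, and let $\rho_0=\mathcal N(0,u_0I/(2d))$. For large $d$ and $2\le N\le e^d$, the minimax risk over profiles satisfying (H1) and (H3) is at least*
$$c\big[(Nd)^{-2\beta/(2\beta+1)}+(d\log N)^{-\beta}\big].$$
*Here the constants may also depend on $u_0$.*

**Finite dictionaries and support recovery.** Suppose that $\phi=\sum_k\alpha_k\phi_k$ on $J$, and that the Gram matrix of the $\phi_k$ in $L^2(J)$ has smallest eigenvalue $\lambda_J>0$. Let $\hat\alpha$ be the coefficients of the orthogonal projection of $\hat\phi$ onto their span. Theorem 1 gives $\mathbb E|\hat\alpha-\alpha|^2\le Ch^{2\beta}/\lambda_J$.

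If all nonzero coefficients have modulus at least $\alpha_{\min}$, thresholding at $\alpha_{\min}/2$ recovers the support with probability at least $1-Ch^{2\beta}/(\lambda_J\alpha_{\min}^2)$. In our regime, support recovery, which [MF] leaves open, thus follows from linear independence of the dictionary on $J$.

**Singular kernels.** Suppose the true profile agrees with that of a model in $\mathcal M(w)$ within distance $a$ of $u([0,T])$. Elsewhere it may be arbitrary, provided (1) has a solution. The two systems coincide until some $|U_{ij}-u|$ reaches $a$. By Lemma 6, this has probability at most $C_qN^2(w/a)^q$ for every $q\ge2$. The bound of Theorem 1 therefore persists for fixed $a$ and $N$ polynomial in $1/w$. This covers Newtonian repulsion when $u$ stays away from zero.

## 5 Conclusion

For radial interactions, high dimension concentrates the pair distances and turns the mean-field deconvolution into direct regression above the scale of the shell width. Weak-form regression with one spatial test attains the minimax rate, and labels do not improve it. We have not determined the exact rate for thick shells, the optimality of the term $(\Delta t)^{2\beta}$ in (10), or the logarithmic factor for a fixed Gaussian law. The bandwidth depends on $\beta$. We have also made no numerical study of the dimension at which the effect becomes visible.

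## Appendix A. Conventions and Elementary Estimates

We write $\xi=O_*(a)$ if $\|\xi\|_q\le C_qa$ for every $q\ge2$, uniformly in particle indices, times, and models in $\mathcal M(w)$. By the Hölder and Minkowski inequalities, such bounds can be multiplied, averaged, and integrated in time. Stochastic integrals are bounded by the Burkholder–Davis–Gundy (BDG) inequality.

**Independent sums.** Suppose $D_1,\dots,D_n$ are centered and independent conditionally on some $\sigma$-field. For deterministic $a_j$, the Burkholder and Minkowski inequalities give
$$
\Big\|\sum_ja_jD_j\Big\|_q\le C_q\Big(\sum_ja_j^2\|D_j\|_q^2\Big)^{1/2}. \tag{11}
$$

**Pair averages.** An average over all pairs is the mean, over permutations of the particles, of averages over $\lfloor N/2\rfloor$ disjoint pairs (Hoeffding, 1963). Suppose $D_{ij}=O_*(a)$ are conditionally centered, and conditionally independent along every family of disjoint pairs. Then (11) gives
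$$
\frac1{N(N-1)}\sum_{i\ne j}D_{ij}=O_*(a/\sqrt N). \tag{12}
$$

**Projection weights.** For $k\le m+1$, each coefficient of $\Pi_k(a_n)$ in powers of $x$ has the form
$$
\sum_{n=0}^{\ell}c_na_n\quad\text{with}\quad |c_n|\le C/\ell. \tag{13}
$$
Indeed, the matrices $\big(\frac1{\ell+1}\sum_n(n/\ell)^{i+j}\big)_{0\le i,j\le k}$ are positive definite for $\ell\ge m+1$ and converge to the Hilbert matrix. Their inverses are therefore uniformly bounded.

**Lemma 5 (Motion of the shell).** *On $[0,T]$ we have $0\le u\le C$, $c\le|\dot u|\le C$, and $|\ddot u|\le C$.*

*Proof.* The bounds on $u$ follow from $f(0)>0$ and $|f(v)|\le2Lv+2\sigma^2$. Hence $f(u)$ and $f'(u)$ are bounded. Since $\ddot u=f'(u)\dot u$, the velocity keeps its sign and changes by at most a bounded factor. Condition (H3) gives $\int_0^T|\dot u|\,dt\ge|J|$, which yields the lower bound. ∎

## Appendix B. Proof of Theorem 1 and Supporting Results

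### B.1 Weak Identity and Persistence of the Shell

Itô's formula gives, for $i\ne j$,
$$
dU_{ij}=\big[2Z_{ij}\cdot(b_i-b_j)+2\sigma^2\big]dt+\frac{2\sigma}{\sqrt d}Z_{ij}\cdot d(W_i-W_j). \tag{14}
$$
Average over pairs and use $\sum_jZ_{ij}=N(X_i-\bar X)$. The interaction term becomes
$$
\frac4{N-1}\sum_i(X_i-\bar X)\cdot b_i=\frac2{N(N-1)}\sum_{i\ne j}U_{ij}\phi(U_{ij}).
$$
The martingale term becomes $\frac{4\sigma}{(N-1)\sqrt d}\sum_i(X_i-\bar X)\cdot dW_i$. This proves (3).

**Lemma 6 (Persistence).** *For $i\ne j$, let $e_{ij}=U_{ij}-u$. Then, for $0\le s\le t\le T$,*
$$
Z_{ij}(t)=O_*(1),\qquad \sup_{[0,T]}|e_{ij}|=O_*(w),\qquad e_{ij}(t)-e_{ij}(s)=O_*(w\sqrt{t-s}).
$$

*Proof.* All moments are finite for fixed $N$ and $d$, by (H2) and linear growth. We have $|b_i|\le\frac LN\sum_k|Z_{ik}|$, $Z_{ij}(0)=O_*(1)$, and $W_i(t)/\sqrt d=O_*(1)$. Grönwall's inequality for $\max_{i,j}\|Z_{ij}(t)\|_q$ gives the first claim.

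Put $b_i^\circ=\frac1N\sum_{k\ne i}(\phi(U_{ik})-\phi(u))Z_{ik}$. Then $b_i-b_j=\phi(u)Z_{ij}+b_i^\circ-b_j^\circ$. Subtracting (4) from (14) gives
$$
de_{ij}=\big[2\phi(u)e_{ij}+2Z_{ij}\cdot(b_i^\circ-b_j^\circ)\big]dt+\frac{2\sigma}{\sqrt d}Z_{ij}\cdot d(W_i-W_j). \tag{15}
$$
For $k\ne i$,
$$
|Z_{ij}||Z_{ik}|\,|\phi(U_{ik})-\phi(u)|\le\Big(u+\frac{|e_{ij}|+|e_{ik}|}2\Big)L\min\{2,|e_{ik}|\}\le C(|e_{ij}|+|e_{ik}|).
$$
The drift in (15) therefore has $L^q$ norm at most $C\max_{k\ne l}\|e_{kl}(t)\|_q$. By BDG, the maximal martingale increment on $[s,t]$ is $O_*(\sqrt{(t-s)/d})$, and $d^{-1/2}\le w$. Grönwall's inequality and (H2) give $e_{ij}(t)=O_*(w)$. Substituting this bound into (15) proves the remaining claims. ∎

For the rest of this appendix we assume (9). We may also assume $h\le1$, since the estimator is clipped. We fix a block $[s,s+h]$ and use the local coordinate
$$
y(v)=\frac{v-u(s)}h .
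$$
Since $w\le h$, Lemmas 5 and 6 give, throughout the block,
$$
y(U_{ij}(t))=O_*(1),\qquad y(U_{ij}(t))=y(U_{ij}(s))+\dot u(s)\,x+O_*(\sqrt h). \tag{16}
$$
Condition (9) also gives
$$
\sqrt{\frac h{Nd}}\le h^{\beta+1},\qquad \frac{\tau}{\sqrt{\ell Nd}}\le h^{\beta+1},\qquad \frac w{\sqrt{\ell P}}\le h^\beta. \tag{17}
$$

### B.2 Time Discretization

Individual paths are rough, but symmetric averages are close to polynomials in time. Call a *monomial of order $k$* a product of $k$ inner products, each between two vectors from the collection $\{Z_{ij}(t),Z_{ij}(0)\}_{i,j}$. An *observable of type $(k,B)$* is a function of $(X(t),X(0))$ with two properties:

- it is invariant under relabeling the particles;
- it is a linear combination of monomials of order at most $k$, with deterministic coefficients whose absolute values sum to at most $B$.

**Lemma 7 (Polynomial approximation in time).** *For every observable $F$ of type $(k,B)$ there is a random $Q\in\mathcal P_m$ such that $Q(s)=F(s)$ and*
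$$F(t)=Q(t)+O_*(h^\beta),\qquad t\in[s,s+h].$$
*The constants may also depend on $k$ and $B$.*

*Proof.* Let $\phi_s$ be the Taylor polynomial of degree $m$ of $\phi$ at $u(s)$. Its coefficients in powers of $v$ are bounded. Let $\tilde b_i$ be the drift in (1) with profile $\phi_s$. By (H1) and (16), $b_i-\tilde b_i=O_*(h^\beta)$ along the true trajectory on the block. Consider the differential operator
$$
\mathcal L=\sum_i\tilde b_i\cdot\nabla_i+\frac{\sigma^2}{2d}\sum_i\Delta_i ,
$$
acting on the variable $X(t)$.

*Step 1: Closure.* The first-order part of $\mathcal L$ acts on a monomial by replacing one occurrence of a vector $Z_{ij}(t)$ with $\tilde b_i-\tilde b_j$. This raises the order by at most $m$. It multiplies the total coefficient by a bounded amount, because $\tilde b_i$ is an average.

The second-order part contracts two occurrences. If they lie in the same inner product, that factor is replaced by a bounded constant, since the trace $d$ cancels the prefactor $1/d$. Otherwise two inner products merge into one, with coefficient $O(1/d)$.

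Since $\mathcal L$ also commutes with relabeling, $\mathcal LF$ is an observable of type $(k+m,CB)$, with $C$ depending on $k$.

*Step 2: One Itô step.* Average the representation of $F$ over all permutations. Each monomial involves at most $4k$ particles. The monomials involving a given particle therefore have total coefficient at most $4kB/N$. Hence $F=O_*(1)$ and $\nabla_iF=O_*(1/N)$.

It follows that $\sum_i(b_i-\tilde b_i)\cdot\nabla_iF=O_*(h^\beta)$. The martingale part of $F$ on the block is $O_*(\sqrt{h/(Nd)})$. Itô's formula and (17) give
$$
F(t)=F(s)+\int_s^t(\mathcal LF)(t')\,dt'+O_*(h^{\beta+1}).
$$

*Step 3: Iteration.* Apply this identity to $F,\mathcal LF,\dots,\mathcal L^mF$. Since $\mathcal L^{m+1}F=O_*(1)$,
$$
F(t)=\sum_{j=0}^m\frac{(t-s)^j}{j!}(\mathcal L^jF)(s)+O_*(h^{m+1}+h^{\beta+1}).
$$
The claim follows because $m+1\ge\beta$. ∎

### B.3 Observation Noise and Pair Sampling

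For $0\le k\le m$, let $g_k=e^{-\tau^2\mathcal G}y^k$, and define
$$
\delta_{k,n}=\hat\pi_n(g_k)-\pi_{t_n}(y^k),\qquad \bar\delta_n=\bar V_n-2\tau^2-\bar U(t_n).
$$
Note that $\delta_{0,n}=0$.

**Lemma 8 (Perturbation bounds).** *In powers of $x$, the coefficients of $\Pi_m\delta_{k,\cdot}$ are $O_*(h^{\beta-1})$, and those of $\Pi_{m+1}\bar\delta$ are $O_*(h^{\beta+1})$.*

*Proof.* Expanding the square in (2) gives $V_{ij}^n=U_{ij}(t_n)+2\tau^2+\eta_{ij}^n$, where $\eta_{ij}^n=O_*(\tau/\sqrt d)$ is centered given $X$. In particular, $\eta_{ij}^n/h=O_*(1)$.

We first show that $g_k$ has bounded coefficients in powers of $\tilde y(v)=y(v-2\tau^2)$. Fix a pair at squared distance $v\in[u(s),u(s)+h]$. By (6),
$$(e^{\tau^2\mathcal G}\tilde y^k)(v)=\mathbb E\big(y(v)+\eta/h\big)^k,$$
which is bounded. A polynomial of degree at most $m$ that is bounded for $y\in[0,1]$ has bounded coefficients. The leading coefficient here is one, because $\mathcal G$ lowers degrees. The matrix of $e^{\tau^2\mathcal G}$ from the basis $(\tilde y^k)$ to the basis $(y^k)$ is thus triangular, with unit diagonal and bounded entries. Its inverse has the same properties, which proves the claim.

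Together with (16) and Lemma 6, this gives
$$
g_k(V_{ij}^n)-g_k(u(t_n)+2\tau^2)=O_*\Big(\frac wh\Big),\qquad g_k(V_{ij}^n)-g_k(U_{ij}(t_n)+2\tau^2)=O_*\Big(\frac\tau{h\sqrt d}\Big).
$$
Condition on $(X,Y)$ and apply (11) with the first bound. The sampled average differs from the all-pair average by $O_*(w/(h\sqrt P))$. Next condition on $X$ and apply (12) with the second bound. The all-pair average differs from its conditional mean by $O_*(\tau/(h\sqrt{Nd}))$, and this mean is $\pi_{t_n}(y^k)$ by (6). Applying (12) also to $\eta_{ij}^n$, we obtain
$$
\delta_{k,n}=O_*\Big(\frac w{h\sqrt P}+\frac\tau{h\sqrt{Nd}}\Big),\qquad \bar\delta_n=O_*\Big(\frac\tau{\sqrt{Nd}}\Big).
$$
Given $X$, both sequences are centered and independent across $n$. By (11) and (13), projection gains a factor $\ell^{-1/2}$. Now use (17). ∎

### B.4 Identifiability and the Residual

Write $\hat f_s=\sum_k\hat\theta_ky^k$, so that $\hat g_s=\sum_k\hat\theta_kg_k$. Equation (5) becomes $A\hat\theta=B$, where $A_{lk}$ is the coefficient of $x^l$ in $\Pi_m\hat\pi(g_k)$ and $B_l$ is that of $x^l$ in $\frac d{dt}\Pi_{m+1}\bar V$. The estimator does not depend on this choice of basis.

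Let $p=\sum_k\theta_ky^k$ be the Taylor polynomial of degree $m$ of $f$ at $u(s)$. By (H1) and Lemma 5,
$$
|\theta_k|\le Ch^k,\qquad |f(v)-p(v)|\le Ch^\beta(1+|y(v)|)^{m+1}\quad(v\ge0). \tag{18}
$$

**Proposition 9 (Recovery on one block).** *There is an event $\Omega_s$ with $\mathbb P(\Omega_s^c)\le Ch^{4\beta}$ on which $A$ is invertible, and*
$$(\hat\theta-\theta)\mathbf 1_{\Omega_s}=O_*(h^\beta).$$

*Proof. Step 1: A triangular design.* By (16),
$$\pi_t(y^k)=\pi_s\big((y+\dot u(s)x)^k\big)+O_*(\sqrt h).$$
Put $\gamma=\min\{1/2,\beta-1\}>0$. Lemma 8 and (13) give $A=A^0+O_*(h^\gamma)$, where
$$
A^0_{lk}=\binom kl\dot u(s)^l\,\pi_s(y^{k-l})\quad(l\le k),\qquad A^0_{lk}=0\quad(l>k).
$$
The entries of $A^0$ are $O_*(1)$. Its diagonal entries $\dot u(s)^k$ are deterministic and bounded away from zero by Lemma 5. Cramer's rule gives $(A^0)^{-1}=O_*(1)$.

Let $\Omega_s=\{|(A^0)^{-1}|\,|A-A^0|\le1/2\}$. Markov's inequality gives $\mathbb P(\Omega_s^c)\le C_qh^{\gamma q}$, and we take $q=4\beta/\gamma$. On $\Omega_s$, the matrix $A$ is invertible and $|A^{-1}|\le2|(A^0)^{-1}|$.

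*Step 2: The residual.* The function $\pi_t(p)$ is an observable of type $(m,C)$. Let $Q$ be its polynomial from Lemma 7. By (16) and (18), both $\pi_t(p)$ and $\pi_t(f)$ equal $Q(t)+O_*(h^\beta)$. Integrating (3) and using (17) gives
$$
\bar V_n=2\tau^2+\bar U(s)+\int_s^{t_n}Q\,dt+O_*(h^{\beta+1})+\bar\delta_n .
$$
The projection $\Pi_{m+1}$ reproduces the polynomial part, and $\frac d{dt}=h^{-1}\frac d{dx}$. By (13) and Lemma 8, $B$ is therefore the coefficient vector of $Q$ in powers of $x$, up to $O_*(h^\beta)$.

The vector $A\theta$ consists of the coefficients of
$$\Pi_m\Big[\pi_{t_n}(p)+\sum_{k\ge1}\theta_k\delta_{k,n}\Big].$$
Since $|\theta_k|\le Ch$ for $k\ge1$, it too is the coefficient vector of $Q$ up to $O_*(h^\beta)$. Hence $B-A\theta=O_*(h^\beta)$. On $\Omega_s$ we have $\hat\theta-\theta=A^{-1}(B-A\theta)$, and Step 1 completes the proof. ∎

### B.5 From Blocks to Kernel Recovery

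*Proof of Theorem 1.* Fix $v\in J$. By (H3), $v=u(t_v)$ for some $t_v\in[0,T]$. Put $k_s=1+|s-t_v|/h$, and let $\hat\phi_s(v)$ be (7) computed from the fixed block starting at $s$. On that block, $|y(v)|\le Ck_s$. Use Proposition 9 and (18) on $\Omega_s$, and clipping on its complement. Since $v\ge v_->0$,
$$
\|\hat\phi_s(v)-\phi(v)\|_4\le Ck_s^{m+1}h^\beta. \tag{19}
$$

Next put $D_s=\bar V_{s/\Delta t}-2\tau^2-u(s)$. By Lemma 6 and the proof of Lemma 8, $D_s=O_*(h)$. Some block start $s_0$ lies within $2h$ of $t_v$. On the event $s(v)=s$, the selection rule and Lemma 5 give
$$
c|s-t_v|\le|u(s)-v|\le|D_s|+|D_{s_0}|+Ch.
$$
Markov's inequality yields $\mathbb P(s(v)=s)\le C_qk_s^{-q}$. Take $q=4m+8$. By Cauchy–Schwarz and (19),
$$
\mathbb E|\hat\phi(v)-\phi(v)|^2\le\sum_s\|\hat\phi_s(v)-\phi(v)\|_4^2\;\mathbb P(s(v)=s)^{1/2}\le Ch^{2\beta}\sum_sk_s^{-2}\le Ch^{2\beta}.
$$

*Unknown noise level.* Let $F(t)$ be the pair average of $|Z_{ij}(t)-Z_{ij}(0)|^2$. This is an observable of type $(1,4)$ with $F(0)=0$. For $1\le n\le m+1$, (12) gives
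$$R_n=F(t_n)+4\tau^2+O_*((Nd)^{-1/2}).$$
Apply Lemma 7 on the first block. The weights $(-1)^{n+1}\binom{m+1}n$ in (8) return the value at zero of every polynomial in $\mathcal P_m$. Hence $\kappa:=\hat\tau^2-\tau^2=O_*(h^\beta)$.

The fit $\hat g_s$ does not involve $\tau$, so the substitution replaces $\hat f_s$ by $e^{\kappa\mathcal G}\hat f_s$. We have
$$
h\,\mathcal Gy^k=2k\,y^{k-1}+\frac{4k(k-1)(u(s)+hy)}{dh}\,y^{k-2}.
$$
Thus $h\mathcal G$ is bounded in the basis $(y^k)$ and annihilates constants. On $\Omega_s$, the nonconstant coefficients of $\hat f_s$ are $O_*(h)$. Since $\kappa/h=O_*(h^{\beta-1})$, the coefficients of
$$
e^{\kappa\mathcal G}\hat f_s-\hat f_s=\sum_{j=1}^m\frac{(\kappa/h)^j}{j!}(h\mathcal G)^j\hat f_s
$$
are $O_*(h^\beta)$ on $\Omega_s$. So (19) still holds. Each $D_s$ changes by $-2\kappa=O_*(h)$, and the selection argument is unchanged. ∎

## Appendix C. Proof of Theorem 2 and Supporting Results

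Since $|J|<2\sigma^2T$, we can fix $u_0\in(0,v_-)$ with $u_0+2\sigma^2T>v_+$. Condition (H3) then holds whenever $\|\phi\|_\infty$ is smaller than a fixed constant. Put $\Lambda=\min\{u_0/2,|J|\}$. For an integer $r\ge8$, set
$$
\omega_r=\frac{2\pi r}\Lambda,\qquad \Gamma_r=\Big\{\omega\in\frac{2\pi}\Lambda\mathbb Z:\ \omega_r\le|\omega|\le3\omega_r\Big\},\qquad \epsilon=c_1r^{-\beta}.
$$
The constant $c_1\in(0,1]$ is chosen last, and the constants denoted by $C$ do not depend on it.

If $\|\phi^{(k)}\|_\infty\le C\epsilon r^k$ for $k\le m+1$, then (H1) and (H3) hold for small $c_1$. For the Hölder condition, use
$$|\phi^{(m)}(v)-\phi^{(m)}(v')|\le C\epsilon r^m\min\{2,r|v-v'|\}.$$

### C.1 Testing and Information Bounds

Let $\mathbb P_\phi$ be the law of the data for a fixed initial law. We use the following form of Fano's method (Tsybakov, 2009, Theorem 2.5). Suppose the admissible profiles $\phi_0=0,\phi_1,\dots,\phi_n$, with $n\ge2^{r/8}$, are pairwise $\varsigma$-separated in $L^2(J)$. Then
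$$
\max_a\mathrm{KL}(\mathbb P_{\phi_a}\|\mathbb P_0)\le r/200\quad\Longrightarrow\quad\mathcal R\ge c\,\varsigma^2. \tag{20}
$$

**Lemma 10 (A band-limited packing).** *There are real trigonometric polynomials $G_0=0,G_1,\dots,G_n$, with $n\ge2^{r/8}$ and frequencies in $\Gamma_r$, such that*
$$
\|G_a^{(k)}\|_\infty\le(3\omega_r)^k\quad(k\ge0),\qquad \|G_a-G_{a'}\|_{L^2(J)}^2\ge\Lambda/32\quad(a\ne a').
$$
*Each $G_a$ has a primitive bounded by $C/r$.*

*Proof.* Rescale the period to one. The Fejér kernel $F(x)=\big(\frac{\sin\pi rx}{r\sin\pi x}\big)^2$ has degree $r-1$. It satisfies $F(j/r)=\mathbf 1_{j=0}$ for $0\le j<r$, and $\sum_{j=0}^{r-1}F(x-j/r)=1$.

The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides the zero word and at least $2^{r/8}$ further words $a\in\{0,1\}^r$, at mutual Hamming distance at least $r/8$. Set
$$
S_a(x)=\sum_ja_jF(x-j/r)\in[0,1],\qquad G_a(x)=S_a(x)\cos(4\pi rx).
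$$
The frequencies are as required, and Bernstein's inequality bounds the derivatives. The square of $S=S_a-S_{a'}$ has degree less than $2r$, so
$$
\int_0^1(G_a-G_{a'})^2=\frac12\int_0^1S^2=\frac1{4r}\sum_{j=0}^{2r-1}S\Big(\frac j{2r}\Big)^2\ge\frac1{32}.
$$
The separation follows because $J$ contains a full period. Finally, a primitive of $G_a$ is
$$\operatorname{Re}\Big[e^{4\pi irx}\sum_{j\ge0}(-1)^j(4\pi ir)^{-j-1}S_a^{(j)}(x)\Big].$$
It is bounded by $C/r$ because $\|S_a^{(j)}\|_\infty\le(2\pi r)^j$. ∎

Let $X_i^0=X_i(0)+\sigma d^{-1/2}W_i$ be the free particles, coupled to (1) through the same initial data and Brownian motions. Let $\rho_t$ be the law of $X_1^0(t)$, and write $b=(b_1,\dots,b_N)$.

**Lemma 11 (Comparison with free particles).** *Let $\phi$ satisfy (H1), and define*
$$
I(K)=d\int_0^T\Big(N\,\mathbb E|K*\rho_t(X_1^0(t))|^2+\mathbb E|K(X_1^0(t)-X_2^0(t))|^2\Big)dt.
$$
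*Then*
$$
\mathrm{KL}(\mathbb P_\phi\|\mathbb P_0)\le\frac d{2\sigma^2}\int_0^T\mathbb E|b(X(t))|^2dt,\qquad \mathrm{KL}(\mathbb P_0\|\mathbb P_\phi)\le C\,I(K).
$$
*If the Lipschitz constant of $K$ is bounded by a fixed constant, then also $\mathrm{KL}(\mathbb P_\phi\|\mathbb P_0)\le C\,I(K)$. All three bounds hold for exact continuous observations too.*

*Proof.* Girsanov's theorem and data processing give the first bound, and the same bound with $X^0$ in place of $X$ for the reversed divergence. Given $X_i^0(t)$, the summands of $b_i(X^0(t))$ are i.i.d. Splitting into conditional mean and variance gives $d\int_0^T\mathbb E|b(X^0)|^2dt\le I(K)$.

If $K$ is Lipschitz, then $b$ is Lipschitz on $\mathbb R^{Nd}$ with at most twice the constant. Since $X(t)-X^0(t)=\int_0^tb(X)\,dt'$,
$$
|b(X(t))|\le|b(X^0(t))|+C\int_0^t|b(X)|\,dt'.
$$
Grönwall's inequality gives $\int_0^T|b(X)|^2dt\le C\int_0^T|b(X^0)|^2dt$. ∎

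### C.2 Kernels with No Mean-Field Force

A complex zero of the Fourier transform of a measure produces a function annihilated by convolution with it. This is the principle behind mean-periodic functions (Schwartz, 1947), and free diffusion preserves such zeros. We construct a thin-shell law with many zeros. We then show that the corresponding kernels are close to sinusoids in the squared distance.

**Lemma 12 (The initial law).** *There is a constant $C_1$ with the following property. If $r\ge C_1/w$ and $w\ge C_0d^{-1/2}$ with $C_0$ large enough, then there is a random variable $\mathsf s\in[u_0/4,3u_0/4]$ such that the scale mixture $\rho_0=\mathbb E\,\mathcal N(0,\mathsf sI/d)$ satisfies (H2), and*
$$
\mathbb E\exp\Big(i\omega\,\frac{d+2}d\,\mathsf s\Big)=0\qquad(\omega\in\Gamma_r).
$$

*Proof.* We use the construction of Ingham (1934). Let $\zeta$ have density proportional to
$$\prod_{k\ge1}\Big(\frac{\sin(x/k^2)}{x/k^2}\Big)^2.$$
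The partial products converge in $L^1$, and their Fourier transforms are supported in $[-\pi^2/3,\pi^2/3]$. Hence $\mathbb Ee^{it\zeta}=0$ for $|t|\ge4$. The density is at most $C(n!)^4|x|^{-2n}$ for every $n$. Taking $n=\lceil q/2\rceil+1$ gives $\|\zeta\|_q\le Cq^2$.

Let $\vartheta\in[-\Lambda/2,\Lambda/2)$ be $4\zeta/\omega_r$ reduced modulo $\Lambda$. Then $\mathbb Ee^{i\omega\vartheta}=0$ for $\omega\in\Gamma_r$. Reduction does not increase the modulus, so $\|\vartheta\|_q\le q^2w/4$ when $C_1$ is large. Set $\mathsf s=u_0/2+\frac d{d+2}\vartheta$.

In law, $U_{12}(0)=(\mathsf s_1+\mathsf s_2)\chi_d^2/d$, with independent copies $\mathsf s_1,\mathsf s_2$ of $\mathsf s$. Since $\|\chi_d^2/d-1\|_q\le Cq/\sqrt d$,
$$
\|U_{12}(0)-u_0\|_q\le q^2w/2+Cq/\sqrt d\le q^2w
$$
for large $C_0$. ∎

Put $\nu=d/2+1$, and define the entire function
$$
\Phi(z)=\sum_{k\ge0}\frac{(\nu z)^k}{k!\,\nu(\nu+1)\cdots(\nu+k-1)}.
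$$
For $G(v)=\sum_{\omega\in\Gamma_r}\widehat G_\omega e^{i\omega v}$, set $\mathcal TG(v)=\sum_{\omega\in\Gamma_r}\widehat G_\omega\Phi(i\omega v)$. This function is real when $G$ is real.

**Lemma 13 (Invisible profiles).** *Let $G$ be one of the functions of Lemma 10.*

1. *For the initial law of Lemma 12, the convolution of the kernel $z\,\mathcal TG(|z|^2)$ with $\rho_t$ vanishes for every $t\ge0$.*
2. *For all $v\ge0$, $|\mathcal TG(v)|\le6r\,e^{3\omega_rv}$.*
3. *Let $R\ge1$, and suppose $\eta:=3\omega_r(R+1)/\sqrt d\le1/2$. Then, on $[0,R+1]$,*
$$
|\mathcal TG-G|\le2e\eta,\qquad |(\mathcal TG)^{(k)}|\le Cr^k\quad(k\le m+1).
$$

*Proof.* (1) The series satisfies $\Phi'+z\Phi''/\nu=\Phi$. For any smooth $g$, with $v=|z|^2$,
$$
\Delta\big[z\,g(|z|^2)\big]=z\,\big(4vg''(v)+2(d+2)g'(v)\big). \tag{21}
$$
Therefore $K^\omega(z)=z\,\Phi(i\omega|z|^2)$ solves $\Delta K^\omega=2(d+2)i\omega K^\omega$. The series also gives $|\Phi(z)|\le e^{2\sqrt{\nu|z|}}$, so $K^\omega$ grows at most exponentially. Uniqueness for the heat equation in this growth class gives
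$$
K^\omega*\mathcal N(0,aI/d)=e^{i\omega a(d+2)/d}\,K^\omega .
$$
Take $a=\mathsf s+\sigma^2t$ and average over $\mathsf s$. The result is zero by Lemma 12.

(2) There are at most $6r$ frequencies, $|\widehat G_\omega|\le1$, and $|\Phi(z)|\le e^{|z|}$.

(3) The product formula for Bessel functions (Watson, 1944, §15.41) states that
$$\Gamma(\nu)(x/2)^{1-\nu}J_{\nu-1}(x)=\prod_k(1-x^2/j_k^2),$$
where the $j_k$ are the positive zeros of $J_{\nu-1}$. At $x^2=-4\nu z$, it reads $\Phi(z)=\prod_k(1+\lambda_kz)$ with $\lambda_k>0$. Comparing the coefficients of $z$ and $z^2$ gives $\sum_k\lambda_k=1$ and $\sum_k\lambda_k^2=1/(\nu+1)$. Since $|1+\lambda z|\le\exp(\lambda\operatorname{Re}z+\lambda^2|z|^2/2)$, we obtain
$$
|e^{-z}\Phi(z)|\le e^{|z|^2/d}.
$$
Write $e^{-z}\Phi(z)=\sum_ja_jz^j$, so that $a_0=1$. Cauchy's estimate on $|z|=\sqrt d$ gives $|a_j|\le e\,d^{-j/2}$. Moreover,
$$
\mathcal TG(v)=\sum_{j\ge0}a_jv^jG^{(j)}(v).
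$$
On $[0,R+1]$, the $j$th term is bounded by $e\eta^j$. By Leibniz's rule, its $k$th derivative is bounded by $e\eta^j(j+3\omega_r)^k$. Summing over $j$ proves both estimates. ∎

### C.3 The Three Lower Bounds

*Proof of Theorem 2.* In each step we construct profiles that are $c\epsilon$-separated and satisfy $\mathrm{KL}(\mathbb P_{\phi_a}\|\mathbb P_0)\le Cc_1^2r$. For small $c_1$, (20) then gives $\mathcal R\ge cr^{-2\beta}$. Each value of $r$ below is at least $8$ when $d_0$ is large.

In Steps 1 and 2 we take $\phi_a=\epsilon G_a$ and $\rho_0=\mathcal N(0,u_0I/(2d))$. This law satisfies (H2) when $C_0$ is large.

*Step 1: Process noise.* Let $r=\lceil(Nd)^{1/(2\beta+1)}\rceil$. Lemma 6 gives $b_i=O_*(\epsilon)$. By Lemma 11,
$$\mathrm{KL}(\mathbb P_{\phi_a}\|\mathbb P_0)\le CNd\epsilon^2\le Cc_1^2r.$$

*Step 2: Observation noise.* Suppose $\tau>0$, and let $r=\lceil(Nd/(\tau^2\Delta t))^{1/(2\beta+3)}\rceil$. We may assume $r\le\sqrt d$, since otherwise the required bound follows from Step 3.

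We show that the oscillating force displaces each particle by only $O_*(\epsilon/r)$. Write $G=G_a$, let $H$ be its primitive with $|H|\le C/r$, and put $\Psi(z)=zH(|z|^2)$. Apply Itô's formula to $\Psi(Z)$, with $Z=Z_{ij}$ and $U=|Z|^2$. By (21),
$$
\begin{aligned}
\frac{2\sigma^2(d+2)}d\int_0^tZ\,G(U)\,dt'={}&\Psi(Z)\Big|_0^t-\frac{4\sigma^2}d\int_0^tZ\,U\,G'(U)\,dt'\\
&-\int_0^tD\Psi(Z)(b_i-b_j)\,dt'-\frac\sigma{\sqrt d}\int_0^tD\Psi(Z)\,d(W_i-W_j).
\end{aligned}
$$
The matrix $D\Psi(Z)=H(U)I+2G(U)ZZ^\top$ has operator norm at most $C(1+U)$ and Frobenius norm at most $C(\sqrt d/r+U)$. The four terms on the right are therefore
$$O_*(1/r),\qquad O_*(r/d),\qquad O_*(\epsilon),\qquad O_*(1/r+d^{-1/2}).$$
All are $O_*(1/r)$, because $r\le\sqrt d$ and $\beta>1$. Consequently,
$$
X_i(t)-X_i^0(t)=\frac\epsilon N\sum_{j\ne i}\int_0^tZ_{ij}\,G(U_{ij})\,dt'=O_*(\epsilon/r).
$$
Given the initial data and the Brownian motions, the observations in the two models are Gaussian with equal covariances. Convexity of the divergence gives
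$$
\mathrm{KL}(\mathbb P_{\phi_a}\|\mathbb P_0)\le\frac d{2\tau^2}\sum_{n=1}^{N_t}\sum_{i=1}^N\mathbb E|X_i(t_n)-X_i^0(t_n)|^2\le\frac{CNd}{\tau^2\Delta t}\,\frac{\epsilon^2}{r^2}\le Cc_1^2r.
$$

*Step 3: Shell width.* Let $r=\lceil\max\{C_1/w,\,d^{1/(2\beta+1)}\}\rceil$, and take the initial law of Lemma 12. Set $\bar s=2u_0+2\sigma^2T$ and $R=1+16\bar s$, so that $J\subset[0,R]$. Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to one on $[0,R]$ and zero beyond $R+1$. Define
$$
\phi_a=\epsilon\,\chi\,\mathcal TG_a,\qquad K_a(z)=z\,\phi_a(|z|^2).
$$
We have $r\le C_1\sqrt d/C_0+d^{1/3}+1$. Choosing $C_0$ and $d_0$ large thus makes $\eta$ in Lemma 13 as small as we wish. By part (3) of that lemma, the $\phi_a$ are $c\epsilon$-separated and, for small $c_1$, admissible. Also $|K_a|\le C\epsilon$, and the Lipschitz constant of $K_a$ is bounded.

By Lemma 13(1), only the cutoff contributes to $K_a*\rho_t$. Let $U=|X_1^0(t)-X_2^0(t)|^2$. Jensen's inequality and Lemma 13(2) give
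$$
\mathbb E|K_a*\rho_t(X_1^0(t))|^2\le36\,\epsilon^2r^2\,\mathbb E\big[Ue^{6\omega_rU}\mathbf 1_{U>R}\big].
$$
Since $r\le C\sqrt d$, for large $d$ we have $36r^2ve^{6\omega_rv}\le e^{dv/(8\bar s)}$ for all $v\ge1$. The variable $U$ is stochastically dominated by $\bar s\chi_d^2/d$, so $\mathbb Ee^{dU/(4\bar s)}\le2^{d/2}$. Therefore
$$
\mathbb E|K_a*\rho_t(X_1^0(t))|^2\le\epsilon^2e^{-dR/(8\bar s)}\,2^{d/2}\le\epsilon^2e^{-d}.
$$
Lemma 11, together with $N\le e^d$ and $r^{2\beta+1}\ge d$, gives
$$
\mathrm{KL}(\mathbb P_{\phi_a}\|\mathbb P_0)\le Cd\epsilon^2(Ne^{-d}+1)\le Cc_1^2\,d\,r^{-2\beta}\le Cc_1^2r.
$$
Here $1/r\ge c\min\{w,d^{-1/(2\beta+1)}\}$, as required.

Each step uses a single initial law, so revealing it does not affect the argument. Steps 1 and 3 bound the divergence of the complete trajectories. This proves the last two assertions. ∎

*Proof of Proposition 4.* The first term is Step 1 above. For the second, compare the zero profile with
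$$\phi(v)=\epsilon\cos(\omega v),\qquad \omega=\frac{3\sqrt{d\log N}}{u_0},\qquad \epsilon=c_1\omega^{-\beta}.$$
For large $d$ and small $c_1$, both profiles are admissible and they are $c\epsilon$-separated. For $Z\sim\mathcal N(x,aI)$, Gaussian integration gives
$$
\mathbb E\big[Ze^{i\omega|Z|^2}\big]=x\,(1-2ia\omega)^{-d/2-1}\exp\Big(\frac{i\omega|x|^2}{1-2ia\omega}\Big).
$$
The exponential has modulus at most one. The law $\rho_t$ is a centered Gaussian with coordinate variance $a\ge u_0/(2d)$, so
$$
|K*\rho_t(x)|^2\le\epsilon^2|x|^2\Big(1+\frac{9\log N}d\Big)^{-d/2}\le\frac{\epsilon^2|x|^2}N .
$$
The last step uses $1+9t\ge e^{2t}$ on $[0,1]$. Lemma 11 now gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\phi)\le Cd\epsilon^2\le C$. Two laws at bounded divergence cannot be distinguished with arbitrarily small error (Tsybakov, 2009, Theorem 2.2). The risk is therefore at least $c\epsilon^2\ge c(d\log N)^{-\beta}$. ∎

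## References

[MF] Mesh-free weak-form regression for learning interaction kernels from particle trajectories. arXiv:2611.18455, 2026.

C. Amorino, D. Belomestny, V. Pilipauskaitė, M. Podolskij, and S.-Y. Zhou. Polynomial rates via deconvolution for nonparametric estimation in McKean–Vlasov SDEs. *Probab. Theory Related Fields*, 2025.

D. Belomestny, V. Pilipauskaitė, and M. Podolskij. Semiparametric estimation of McKean–Vlasov SDEs. *Ann. Inst. Henri Poincaré Probab. Stat.*, 59, 2023.

D. Belomestny, M. Podolskij, and S.-Y. Zhou. On nonparametric estimation of the interaction function in particle system models. arXiv:2402.14419, 2024.

L. Della Maestra and M. Hoffmann. Nonparametric estimation for interacting particle systems: McKean–Vlasov models. *Probab. Theory Related Fields*, 182, 2022.

N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 38, 2010.

P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B*, 67, 2005.

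W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 9, 1934.

B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025 (version of February 2026).

Yu. A. Kutoyants. *Identification of Dynamical Systems with Small Noise*. Kluwer, 1994.

Q. Lang and F. Lu. Identifiability of interaction kernels in mean-field equations of interacting particles. *Found. Data Sci.*, 5, 2023.

F. Lu, M. Zhong, S. Tang, and M. Maggioni. Nonparametric inference of interaction laws in systems of agents from trajectory data. *Proc. Natl. Acad. Sci. USA*, 116, 2019.

F. Lu, M. Maggioni, and S. Tang. Learning interaction kernels in stochastic systems of interacting particles from multiple trajectories. *Found. Comput. Math.*, 22, 2022.

D. A. Messenger and D. M. Bortz. Learning mean-field equations from particle data using WSINDy. *Physica D*, 439, 2022.

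X. Michalet. Mean square displacement analysis of single-particle trajectories with localization error. *Phys. Rev. E*, 82, 2010.

R. Nickl, G. A. Pavliotis, and K. Ray. Bayesian nonparametric inference in McKean–Vlasov models. *Ann. Statist.*, 53, 2025.

L. Schwartz. Théorie générale des fonctions moyenne-périodiques. *Ann. of Math.*, 48, 1947.

L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18, 1989.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

X. Wang, I. Seroussi, and F. Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852, 2023.

G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

V. Wei and F. Lu. Learning interacting particle systems from unlabeled data. arXiv:2604.02581, 2026.

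R. Yao, X. Chen, and Y. Yang. Mean-field nonparametric estimation of interacting particle systems. *Conference on Learning Theory*, 2022.

S. Zucker, X. Wang, F. Lu, and I. Seroussi. Minimax rates for learning pairwise interactions in attention-style models. arXiv:2510.11789, 2025.
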